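\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\ma}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}

\title{Limit Theorems for Periodograms and Polynomials\\ Under Rho-Star Mixing, Without Cumulant Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real, strictly stationary, $\rho^*$-mixing field on $\Z^d$ with a finite fourth moment, centered weighted sums of periodogram ordinates are shown to behave like the same sums of independent exponential variables, up to a variance correction given by one compact operator. The approximation is uniform over bounded sets of weights in $\ell^2$, and it requires neither a mixing rate nor summable cumulants. The reason is that, under $\rho^*$-mixing and a moment condition, the cumulants of any given order are bounded operators and are norm limits of their Fej\'er means. This also yields a Central Limit Theorem and a Gaussian invariance principle for Wick polynomials of any degree whose coefficients are suitably spread out.
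\end{abstract}

\section{Introduction}
This section gives the background, the definitions and the statements.

\subsection{Historical Introduction}

The classical theory of spectral estimation rests on absolutely summable cumulants. Brillinger \cite{Bri} assumes summability at every order. Rosenblatt \cite{R84,R85} proved that spectral density estimates are asymptotically normal under strong mixing together with summability up to order eight.

For linear statistics, the $\rho^*$-mixing condition makes such assumptions unnecessary. Bradley \cite{Br92} showed that a strictly stationary $\rho^*$-mixing field with finite variance has a continuous spectral density and satisfies a Central Limit Theorem, however slowly it mixes. Bryc and Smole\'nski \cite{BS} supplied moment inequalities for sums, and Miller \cite{Mi} proved a CLT for a particular estimator built from periodograms. Niichel \cite{Ni}, with the aim of removing Rosenblatt's cumulant assumptions, proved a joint CLT for the Fourier transform at finitely many well-separated frequencies. He assumed only $\rho'$-mixing and finite variance. For results at almost every frequency, see Peligrad and Zhang \cite{PZ}.

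Most spectral statistics, however, combine a growing number of adjacent ordinates. Giraitis and Koul \cite{GK} treated general weights for linear processes. Liu and Wu \cite{LW} and Deb, Pourahmadi and Wu \cite{DPW} treated spectral estimates for functions of independent variables with summable dependence coefficients. Yaskov \cite{Y} bounded the variance of quadratic forms under conditions on the rate of decay of dependence. The question taken up here is whether $\rho^*$-mixing alone, with no rate, can do the work of the cumulant conditions.

\subsection{The Main Concepts}

A \textbf{field} is a family $X=\{X_k:k\in\Z^d\}$ of real random variables, and $\|X\|_p:=\sup_k\|X_k\|_p$. Points of $\Z^d$ are called sites, and $|k|$ is the maximum norm. A field $Y$ is \textbf{subordinate} to $X$ if each $Y_k$ is a Borel function of $X_k$.

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between elements of $L^2(\mathcal A)$ and $L^2(\mathcal B)$. Put
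\[
\rho^*(L):=\sup\rho\big(\sigma(X_k:k\in S),\ \sigma(X_k:k\in T)\big),
\]
where $S,T$ run over the finite sets at distance at least $L$. The field is \textbf{$\rho^*$-mixing} if $\rho^*(L)\to0$. The coefficient $\rho'(L)$ is defined in the same way, except that $S$ and $T$ must be $L$ apart in a single coordinate. For $d=1$ the two coefficients are equal.

Fix boxes $\BB=\BB(n)=\prod_{u=1}^d\{1,\dots,v_u\}$, with $\min_u v_u\to\infty$ as $n\to\infty$, and let $V=v_1\cdots v_d$. Let $\T^d=(\R/2\pi\Z)^d$, with normalized Lebesgue measure $\ma$. The \textbf{spectral density} $f$ of a centered stationary field and the \textbf{periodogram} $I_n$ are defined by
\[
EX_hX_0=\int e^{ih\cdot\lambda}f(\lambda)\,d\ma(\lambda),\qquad
I_n(\lambda):=\frac1V\Big|\sum_{k\in\BB}e^{-ik\cdot\lambda}X_k\Big|^2 .
\]
The Fourier frequencies are the points $(2\pi j_1/v_1,\dots,2\pi j_d/v_d)\in\T^d$, $j\in\Z^d$. Let $\Lambda_n$ contain one member of each pair $\{\lambda,-\lambda\}$ of distinct Fourier frequencies. For weights $w:\Lambda_n\to\R$, define
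\[
Z_n(w):=\sum_{\lambda\in\Lambda_n}w(\lambda)\big(I_n(\lambda)-EI_n(\lambda)\big).
\]
Also define $\widetilde w\in\ell^2(\Z^d)$ by
\[
\widetilde w(h):=V^{-1/2}\sum_{\lambda\in\Lambda_n}w(\lambda)\cos(h\cdot\lambda)\quad\text{if }|h_u|<v_u/2\text{ for all }u,
\]
and $\widetilde w(h):=0$ otherwise.

A \textbf{tensor} is a real function $\tau$ of a tuple of sites $k=(k_i)_{i\in N}$, where $N$ is a finite set of labels. If $N$ is the disjoint union of $A$ and $B$, put
\[
\|\tau\|_{A|B}:=\sup\Big|\sum_k\tau(k)\,a(k_A)\,b(k_B)\Big|,
\]
over finitely supported $a,b$ of $\ell^2$ norm at most one. This is the norm of $\tau$ as an operator from $\ell^2((\Z^d)^A)$ to $\ell^2((\Z^d)^B)$. It is at most the $\ell^2$ norm $\|\tau\|_2$, with equality if $A$ or $B$ is empty. The split $A|B$ is \textbf{proper} if neither set is empty. The \textbf{cumulant tensor} of order $r$ and its \textbf{Fej\'er means} are
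\[
\kappa_r(k):=\cum(X_{k_1},\dots,X_{k_r}),\qquad \kappa_r^R:=\phi_R\,\kappa_r,\qquad
\phi_R(k):=\prod_{u=1}^d\Big(1-\frac{\max_{i,j}|k_{i,u}-k_{j,u}|}{R}\Big)_+ ,
\]
where $R$ is a positive integer.

The \textbf{Wick product} $\wick{\xi_1\cdots\xi_q}$ of variables in $L^q$ is the coefficient of $t_1\cdots t_q$ in
\begin{equation}\label{wickdef}
\prod_i(1+t_i\xi_i)\Big/E\prod_i(1+t_i\xi_i).
\end{equation}
It is multilinear, it has mean zero for $q\ge1$, and it equals $1$ for $q=0$. For centered variables, $\wick{\xi_1\xi_2}=\xi_1\xi_2-E\xi_1\xi_2$. For independent centered variables it is the ordinary product. A \textbf{kernel} of degree $q$ is a finitely supported tensor $a$ with $q$ labels, and
\[
W(a;X):=\sum_k a(k)\,\wick{X_{k_1}\cdots X_{k_q}} .
\]
A sequence $(a_n)$ of kernels of one degree, with $\sup_n\|a_n\|_2<\infty$, will be called
\begin{itemize}
\item \textbf{spread} if $\sup_x\|a_n\one\{k_i=x\}\|_2\to0$ for each label $i$;
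\item \textbf{regular} if it is spread and $\|a_n\|_{A|B}\to0$ for each proper split;
\item \textbf{diffuse} if it is spread and $\|a_n\one\{k_i-k_j=h\}\|_2\to0$ for all $i\ne j$ and each fixed $h$.
\end{itemize}
Finally, $\xi_n\approx N(0,\sigma_n^2)$ means that $Ee^{it\xi_n}-e^{-t^2\sigma_n^2/2}\to0$ for every real $t$.

\subsection{Motivation and Main Results}

The first theorem describes all linear statistics of the periodogram at once.

\begin{theorem}\label{main}
Let $X$ be a centered, strictly stationary, $\rho^*$-mixing field with $EX_0^4<\infty$, and let $f$ be its continuous spectral density. The limits
\[
K(h,h'):=\lim_{R\to\infty}\sum_{t\in\Z^d}\kappa_4^R(0,h,t,t+h')
\]
exist and define a compact self-adjoint operator $K$ on $\ell^2(\Z^d)$. For every $M<\infty$, uniformly over $\|w\|_2\le M$,
\begin{align}
Ee^{iZ_n(w)}&=e^{-\frac12\langle\widetilde w,K\widetilde w\rangle}\prod_{\lambda\in\Lambda_n}\frac{e^{-iw(\lambda)f(\lambda)}}{1-iw(\lambda)f(\lambda)}+o(1),\label{main1}\\
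\Var Z_n(w)&=\sum_{\lambda\in\Lambda_n}w(\lambda)^2f(\lambda)^2+\langle\widetilde w,K\widetilde w\rangle+o(1).\label{main2}
\end{align}
\end{theorem}

The product in \eqref{main1} is what one would get from independent exponential ordinates with means $f(\lambda)$. There is no restriction on the number or spacing of the Fourier frequencies used, or on the smoothness of $w$. Under the same hypotheses, \S\ref{estimates} gives the asymptotic normality of lag-window estimates and of integrated periodograms.

The proof rests on two facts about $\rho^*$-mixing which do not require stationarity.

\begin{theorem}\label{moment}
Suppose that $\rho^*(L)<1$ for some $L$. Let $q\ge1$ and $2\le p<\infty$, and let $Y^1,\dots,Y^q$ be subordinate to $X$, with $\|Y^i\|_{pq}<\infty$. Then every kernel $a$ of degree $q$ satisfies
\[
\Big\|\sum_ka(k)\,\wick{Y^1_{k_1}\cdots Y^q_{k_q}}\Big\|_p\le C\,\|a\|_2\prod_{i=1}^q\|Y^i\|_{pq},
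\]
where $C$ depends only on $d$, $p$, $q$, $L$ and $\rho^*(L)$.
\end{theorem}

\begin{theorem}\label{cumulant}
Let $A|B$ be a proper split of $\{1,\dots,r\}$, and let $q=\max(|A|,|B|)$. If $X$ is centered and $\rho^*$-mixing, and the variables $|X_k|^{2q}$ are uniformly integrable, then
\[
\|\kappa_r\|_{A|B}<\infty\qquad\text{and}\qquad\lim_{R\to\infty}\|\kappa_r-\kappa_r^R\|_{A|B}=0 .
\]
\end{theorem}

For a stationary field and $r=2$, this says that the Fej\'er means of the covariance series converge uniformly, which is Bradley's theorem on the spectral density. For larger $r$ it replaces summability in the method of cumulants. It therefore applies to polynomials of any degree.

\begin{theorem}\label{poly}
Let $X$ be centered and $\rho^*$-mixing, with the variables $|X_k|^{2q}$ uniformly integrable. Let $G$ be the centered Gaussian field with the same covariances. Take finitely many sequences of kernels $(a_n^\nu)$, of degrees between $1$ and $q$, and put $P_n(X):=\sum_\nu W(a_n^\nu;X)$.
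\begin{enumerate}
\item[(i)] If the sequences are regular, then $P_n(X)\approx N(0,\Var P_n(X))$.
\item[(ii)] If the sequences are diffuse, then $Ee^{itP_n(X)}-Ee^{itP_n(G)}\to0$ for every real $t$, and $\Var P_n(X)-\Var P_n(G)\to0$.
\end{enumerate}
\end{theorem}

For multilinear forms in independent variables, (i) goes back to de Jong \cite{dJ} (see also Nualart and Peccati \cite{NP}), and (ii) to Rotar' \cite{Ro} and Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. The case $q=1$ of Theorem \ref{moment} is known \cite{BS,Br07}, and the device of splitting the index set at random comes from \cite{Br92,BS}. The passage from separated sets to finite range in \S\ref{fejer} is related to the approximation of quasi-local operators by band operators \cite{ST}. The decomposition in \S\ref{reductionII} uses an idea found in \cite{DS,HMP}.

The statistics here are centered at their means, so nothing is claimed about bias. Theorem \ref{main} does not contain the theorem of \cite{Ni}, which needs only two moments and $\rho'$-mixing. The examples in \S\ref{examples} show that the fourth moment cannot be dropped from Theorem \ref{main}, and that Theorems \ref{moment}--\ref{poly} fail for a nonstationary $\rho'$-mixing field on $\Z^2$. Whether Theorem \ref{main} holds under $\rho'$-mixing when $d\ge2$ is left open.

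\subsection{Important Results}

Three known results will be used. Suppose that a finite set of labels is divided into nonempty \textbf{rows} $A_1,\dots,A_m$. A \textbf{diagram} is a partition of the labels in which every block meets at least two rows. It is \textbf{connected} if the blocks link all the rows together.

\begin{lemma}[The Diagram Formula; \cite{GS}, see also \cite{ALS}]\label{diagram}
Suppose that there are $r$ labels and that each $\xi_i$ lies in $L^r$. Write $\wick{\xi_A}$ for the Wick product of the $\xi_i$, $i\in A$. Then
\[
E\prod_{\nu=1}^m\wick{\xi_{A_\nu}}=\sum_{\pi}\prod_{D\in\pi}\cum(\xi_i:i\in D),
\]
where $\pi$ runs over all diagrams. The joint cumulant of the $m$ Wick products is the same sum taken over connected diagrams.
\end{lemma}

\begin{lemma}[Bonami \cite{Bo}]\label{bonami}
Let $\varepsilon_j$ be independent symmetric signs, and let $\varepsilon_J=\prod_{j\in J}\varepsilon_j$. For $p\ge2$ and finitely many real numbers $x_J$ with $|J|\le q$,
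\[
\Big\|\sum_Jx_J\varepsilon_J\Big\|_p\le(p-1)^{q/2}\Big(\sum_Jx_J^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[cf.\ Bryc and Smole\'nski \cite{BS}]\label{bs}
Let $\rho(\mathcal A,\mathcal B)\le\rho<1$ and $2\le p<\infty$. If $U\in L^p(\mathcal A)$, $U'\in L^p(\mathcal B)$ and $EU=0$, then $\|U\|_p\le C(p,\rho)\|U-U'\|_p$.
\end{lemma}

\begin{proof}
Let $Q=E_{\mathcal A}E_{\mathcal B}$ be the product of the two conditional expectations. The operator $Q^j-E=(Q-E)^j$ has norm at most $\rho^j$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem its norm on $L^p$ is at most $1/2$ for some $j=j(p,\rho)$. Also $U-QU=E_{\mathcal A}(I-E_{\mathcal B})(U-U')$. Hence
\[
\|U\|_p\le\|Q^jU\|_p+j\|U-QU\|_p\le\tfrac12\|U\|_p+2j\|U-U'\|_p.\qedhere
\]
\end{proof}

\section{Preliminary Groundwork}

Theorems \ref{moment} and \ref{cumulant} are proved in this section. The letter $C$ denotes constants which may change from line to line.

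\subsection{Grids and Multipliers}\label{grids}

Let $R>L\ge1$ be integers, and let $\theta\in\{0,\dots,R-1\}^d$. The \textbf{cubes} of the grid $\theta$ are the sets $\theta+Rj+\{0,\dots,R-1\}^d$, $j\in\Z^d$. Their \textbf{cores} are the sets $\theta+Rj+\{0,\dots,R-L-1\}^d$. Distinct cores are more than $L$ apart.

For a kernel $a$ of degree $q$, let $a_\theta$ be its restriction to the tuples whose sites all lie in cores. If $\theta$ is uniformly distributed, a given site misses the cores with probability at most $dL/R$. Therefore
\begin{equation}\label{core}
E_\theta\|a-a_\theta\|_2^2\le\frac{qdL}{R}\|a\|_2^2 .
\end{equation}
The cubes $D$ will be given independent symmetric signs $\varepsilon_D$, independent of $X$. Then $S$ and $T$ denote the unions of the cores with sign $+1$ and $-1$, respectively. The number of cubes met by a tuple $k$ is $s(k)$.

A bounded function $\mu(k)$ is a \textbf{multiplier} of size at most $c$ if $\|\mu\tau\|_{A|B}\le c\|\tau\|_{A|B}$ for all tensors and all splits. Sums, products and averages of multipliers are multipliers, with the obvious bounds. A function of a single $k_i$ which is bounded by $1$ has size at most $1$.

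If $g,g'$ map $\Z^d$ into a countable set whose points carry independent signs, then
\[
\one\{g(k_i)=g'(k_j)\}=E\big[\varepsilon_{g(k_i)}\varepsilon_{g'(k_j)}\big].
\]
So $\one\{k_j-k_i=h\}$ has size at most $1$, and so does the indicator $\one\{k_i\sim k_j\}$ that two sites share a cube. The Fej\'er factor $\phi_R(k)$ is the probability over $\theta$ that all the sites of $k$ share a cube, so it too has size at most $1$.

A tensor has \textbf{finite range} if, for some $R_0$, it vanishes whenever $\diam k>R_0$. With $r$ labels, it is then a sum of at most $(2R_0+1)^{d(r-1)}$ tensors, each supported on the translates of a single tuple. For a proper split, each of these is a matrix with at most one nonzero entry in any row or column. Hence
\begin{equation}\label{finiterange}
\|\tau\|_{A|B}\le(2R_0+1)^{d(r-1)}\sup|\tau| .
\end{equation}

\subsection{The Moment Inequality}

\begin{proof}[Proof of Theorem \ref{moment}]
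Assume that $\|Y^i\|_{pq}\le1$ for all $i$, and write $W(a)$ for the sum in the theorem. The same notation is used for kernels on a subset of the labels. The proof is by induction on $q$, for all $p$ at once. Degree zero is trivial.

\medskip\noindent\textbf{Step 1: One site is fixed.}
Suppose that $a$ is supported on $\{k_i=x\}$, say with $i=1$. Put $\xi=Y^1_x$ and $b=a(x,\cdot)$. Let $\Pi$ be the quotient \eqref{wickdef} formed from the other $q-1$ variables. Including $\xi$ changes it to $\Pi(1+t\xi)/(1+tE\xi\Pi)$, in which the coefficient of $t$ is $\xi\Pi-\Pi\,E\xi\Pi$. It follows that
\[
W(a)=\xi\,W(b)-\sum_{U\subset\{2,\dots,q\}}W(b_U),\qquad
b_U:=\sum_{k_U}b(k)\,E\Big[\xi\,\wick{\prod_{i\in U}Y^i_{k_i}}\Big].
\]
By induction, $|E\xi W(c)|\le C\|c\|_2$ for every kernel $c$ with labels $U$. Thus the expectations in this formula form a vector of $\ell^2$ norm at most $C$. So $\|b_U\|_2\le C\|b\|_2$, and induction gives $\|W(b_U)\|_p\le C\|b\|_2$.

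If $q>1$, H\"older's inequality and induction with the exponent $pq/(q-1)$ give
\[
\|\xi W(b)\|_p\le\|\xi\|_{pq}\,\|W(b)\|_{pq/(q-1)}\le C\|b\|_2 .
\]
If $q=1$, then $W(b)$ is a constant. In both cases $\|W(a)\|_p\le C\|a\|_2$.

\medskip\noindent\textbf{Step 2: All sites lie in cores.}
Take $R=4qdL$, and suppose that $a=a_\theta$ for some $\theta$. After splitting $a$ into $q$ parts, it may be assumed that $s(k)$ has a constant value $s$ on the support of $a$. Let $F_S$ and $F_T$ be the parts of $W(a)$ coming from tuples contained in $S$ and in $T$. These variables are centered, and $E_\varepsilon F_S=2^{-s}W(a)$. Lemma \ref{bs}, applied for each choice of signs, gives
\[
\|W(a)\|_p\le2^sE_\varepsilon\|F_S\|_p\le C\,E_\varepsilon\|F_S-F_T\|_p .
\]

For a set $J$ of cubes, let $a^J$ be the restriction of $a$ to the tuples which meet every cube in $J$. The indicators that a tuple lies in $S$ or in $T$ are $2^{-s}\prod_D(1\pm\varepsilon_D)$, the product being over the cubes that it meets. Expanding,
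\[
F_S-F_T=2^{1-s}\sum_{|J|\text{ odd}}\varepsilon_JW(a^J).
\]
The term $J=\emptyset$ has cancelled. Lemma \ref{bonami} and Minkowski's inequality in $L^{p/2}$ now yield
\[
\|W(a)\|_p^2\le C\sum_{J\ne\emptyset}\|W(a^J)\|_p^2 .
\]

Given $J\neq\emptyset$, choose $D\in J$. Sort the tuples in the support of $a^J$ by the first label $i$ with $k_i\in D$, and by the value of $k_i$. This gives at most $qR^d$ kernels of the kind treated in Step 1, so $\|W(a^J)\|_p\le C\|a^J\|_2$. Since $\sum_J\|a^J\|_2^2\le2^q\|a\|_2^2$, it follows that $\|W(a)\|_p\le C\|a\|_2$.

\medskip\noindent\textbf{Step 3: The general case.}
Fix a finite set of tuples. Let $C_*<\infty$ be the best constant in the inequality for kernels supported on that set. For any such kernel, \eqref{core} provides a $\theta$ with $\|a-a_\theta\|_2\le\frac12\|a\|_2$. Step 2 applies to $a_\theta$, so $C_*\le C+C_*/2$. Thus $C_*\le2C$, whatever the finite set.
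\end{proof}

\subsection{Cumulants as Operators}

For the rest of this section, $X$ is centered and $\rho^*$-mixing. Constants may depend on $X$ and on the number of labels. They do not depend on the separation $L$, which is now allowed to vary.

\begin{lemma}\label{bounded}
Let $1\le|A|,|B|\le q$. Let $\kappa(k)=\cum(Y^i_{k_i}:i\in A\cup B)$, where the $Y^i$ are subordinate to $X$ and $\|Y^i\|_{2q}\le1$. Then $\|\kappa\|_{A|B}\le C$. If the sets $S$ and $T$ are at distance at least $L$, then
\[
\big\|\kappa\,\one\{k_A\subset S\}\,\one\{k_B\subset T\}\big\|_{A|B}\le C\rho^*(L).
\]
\end{lemma}

\begin{proof}
Use induction on $|A|+|B|$. Let $a,b$ be kernels of norm one with labels $A,B$. Theorem \ref{moment} gives $|EW(a)W(b)|\le C$. If $a$ lives on $S$ and $b$ on $T$, the bound improves to $C\rho^*(L)$.

Expand this expectation by Lemma \ref{diagram}. The diagram with one block contributes $\sum_k\kappa(k)a(k_A)b(k_B)$. Any other diagram pairs $a$ with $b$ through a tensor product of cumulant operators of lower order. Each factor has labels in both $A$ and $B$, so it obeys the asserted bounds. Norms multiply under tensor products, and $\rho^*(L)\le1$, so the lemma follows.
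\end{proof}

Define the truncated field by $X^H_k:=X_k\one\{|X_k|\le H\}-E[X_k\one\{|X_k|\le H\}]$. If the variables $|X_k|^{2q}$ are uniformly integrable, then $\delta_H:=\|X-X^H\|_{2q}\to0$ as $H\to\infty$. Replace $X$ by $X^H$ one label at a time. Theorem \ref{moment} and Lemma \ref{bounded} give
\begin{equation}\label{trunc}
\|W(a;X)-W(a;X^H)\|_2\le C\delta_H\|a\|_2,\qquad
\|\kappa_r(X)-\kappa_r(X^H)\|_{A|B}\le C\delta_H,
\end{equation}
for kernels of degree at most $q$ and for $1\le|A|,|B|\le q$.

\subsection{Cumulants with Fixed Sites}

Let $z=(z_1,\dots,z_s)$ be a tuple of sites, with $s\ge1$. Let $A',B'$ be disjoint sets of labels, possibly empty. Define
\[
\tau_z(k):=\cum\big(X_{z_1},\dots,X_{z_s},(X_{k_i})_{i\in A'\cup B'}\big),\qquad
\chi_R(k):=\prod_{i\in A'\cup B'}\one\{|k_i-z_1|\le R\}.
\]

\begin{lemma}\label{pinned}
Suppose that $X$ is bounded.
\begin{enumerate}
\item[(i)] Let $\psi_L$ be the indicator that every $k_i$ is at distance at least $L$ from every $z_j$. If $A'\cup B'\ne\emptyset$, then $\|\psi_L\tau_z\|_{A'|B'}\le C\rho^*(L)$, with $C$ independent of $z$.
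\item[(ii)] For each $\Delta<\infty$, $\ \sup_{\diam z\le\Delta}\|(1-\chi_R)\tau_z\|_{A'|B'}\to0$ as $R\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use induction on $s+|A'|+|B'|$. Let $a,b$ be kernels of norm one, with labels $A',B'$, which live at distance at least $L$ from $z$. Since $\wick{X_{z_1}\cdots X_{z_s}}$ is bounded and centered, Theorem \ref{moment} gives
\[
\big|E\big[\wick{X_{z_1}\cdots X_{z_s}}\,W(a;X)W(b;X)\big]\big|\le C\rho^*(L)\|W(a;X)\|_4\|W(b;X)\|_4\le C\rho^*(L).
\]
Expand the left side by Lemma \ref{diagram}, omitting an empty row if there is one. The diagram with one block gives $\sum_k\tau_z(k)a(k_{A'})b(k_{B'})$.

Consider any other diagram. A block which meets the first row also contains a label from $A'\cup B'$. By induction, its tensor has norm at most $C\rho^*(L)$ on the sites in question. There is at least one such block. Every remaining block meets both $A'$ and $B'$, and is bounded by Lemma \ref{bounded}. So the diagram contributes at most $C\rho^*(L)$.

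(ii) Use induction on $t=|A'|+|B'|$, for all $s$ and $\Delta$ at once. If $t=0$, then $\chi_R=1$. Otherwise, fix $L$. By (i), the norm of $(1-\chi_R)\psi_L\tau_z$ is at most $2C\rho^*(L)$.

Sort the tuples with $\psi_L=0$ by the first label $i$ for which $k_i$ is at distance less than $L$ from $z$, and by the value $x$ of $k_i$. There are at most $ts(2L+1)^d$ classes. On each class, $\tau_z$ is the tensor $\tau_{(z,x)}$, which has $t-1$ labels, times indicators of conditions on single sites. Moreover $\diam(z,x)\le\Delta+L$. By induction, the contribution of each class to $(1-\chi_R)\tau_z$ tends to zero uniformly in $z$. The upper limit in (ii) is thus at most $2C\rho^*(L)$, and $L$ is arbitrary.
\end{proof}

\subsection{The Limit of the Fej\'er Means}\label{fejer}

\begin{proof}[Proof of Theorem \ref{cumulant}]
Write $\kappa=\kappa_r$. Its norm is finite by Lemma \ref{bounded}. Let $\mathcal N$ be the closure, in $\|\cdot\|_{A|B}$, of the bounded tensors of finite range. Multipliers map $\mathcal N$ into itself. By \eqref{finiterange}, $\phi_R\tau\to\tau$ for each bounded $\tau$ of finite range. Since $\phi_R$ has size at most $1$, the same holds for every $\tau\in\mathcal N$. It is therefore enough to prove that $\kappa\in\mathcal N$. By \eqref{trunc}, $X$ may be assumed bounded.

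First let $i\in A$, $j\in B$ and $h\in\Z^d$. The operator $\kappa\one\{k_j-k_i=h\}$ maps the functions supported on $\{k_i=x\}$ to those supported on $\{k_j=x+h\}$. It is thus the orthogonal direct sum over $x$ of the operators $\tau_{(x,x+h)}$, with $A'=A\setminus\{i\}$ and $B'=B\setminus\{j\}$. The norm of a direct sum is the supremum of the norms. So Lemma \ref{pinned}(ii) shows that
\begin{equation}\label{near}
\kappa\,\one\{k_j-k_i=h\}\in\mathcal N .
\end{equation}

Now take $R>L$, and consider the multipliers
\[
\mu_\theta:=\prod_{i\in A,\ j\in B}\big(1-\one\{k_i\sim k_j\}\big),\qquad\mu:=E_\theta\,\mu_\theta .
\]
Their sizes are bounded in terms of $r$. List the sets $\{k_j-k_i=h\}$ with $i\in A$, $j\in B$ and $|h|<R$ as $F_1,F_2,\dots$. There are finitely many, and $1-\mu$ vanishes outside their union. By \eqref{near},
\[
(1-\mu)\kappa=\sum_\nu(1-\mu)\Big(\prod_{\nu'<\nu}(1-\one_{F_{\nu'}})\Big)\one_{F_\nu}\kappa\ \in\ \mathcal N .
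\]

It remains to bound $\mu\kappa$. Let $a,b$ have norm one. In $\sum_k\mu_\theta\kappa\,ab$, replace $a,b$ by $a_\theta,b_\theta$. By \eqref{core}, the error is at most $C\sqrt{L/R}$ on average over $\theta$. On tuples whose sites lie in cores,
\[
\mu_\theta(k)=2^{s(k)}\,E_\varepsilon\big[\one\{k_A\subset S\}\one\{k_B\subset T\}\big],\qquad
2^{s(k)}=\prod_{i=1}^r\Big(1+\prod_{j<i}(1-\one\{k_i\sim k_j\})\Big).
\]
The second formula shows that $2^{s(k)}$ is a multiplier whose size is bounded in terms of $r$. Lemma \ref{bounded} then gives $|\sum_k\mu_\theta\kappa\,a_\theta b_\theta|\le C\rho^*(L)$. Altogether,
\[
\|\mu\kappa\|_{A|B}\le C\big(\rho^*(L)+\sqrt{L/R}\big).
\]
This bounds the distance from $\kappa$ to $\mathcal N$. Let $R\to\infty$ and then $L\to\infty$.
\end{proof}

\section{The Limit Theorem for Polynomials}

The proof of Theorem \ref{poly} has two reductions. The first passes to bounded fields, where all moments can be estimated through diagrams. The second passes from moments to distributions. It is needed because Gaussian polynomials of degree three or more need not be determined by their moments.

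\subsection{Reduction I: The Truncated Field}

Realize $(G,G^H)$ as a jointly Gaussian pair of fields with the covariances of $(X,X^H)$. The difference $W(a;G)-W(a;G^H)$ is a sum of at most $q$ Wick polynomials, each with one factor $G-G^H$. The second moment of each is a sum over diagrams made of pairs. The covariance operators which occur are those of $X$, $X^H$ and $X-X^H$, so Lemma \ref{bounded} gives
\[
\|W(a;G)-W(a;G^H)\|_2\le C\delta_H\|a\|_2 .
\]
In the same way $\|W(a;G)\|_2\le C\|a\|_2$. By these bounds and \eqref{trunc}, truncation changes each quantity in Theorem \ref{poly} by $O(\delta_H)$, uniformly in $n$.

Accordingly, $X$ is assumed bounded for the rest of this section. Theorem \ref{cumulant} then applies at every order and to every proper split.

\subsection{The Size of a Diagram}

Let kernels $a^1,\dots,a^m$ be attached to the rows $A_1,\dots,A_m$. The \textbf{value} of a diagram $\pi$ is
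\begin{equation}\label{value}
\sum_k\ \prod_{\nu=1}^ma^\nu(k_{A_\nu})\prod_{D\in\pi}\tau_D(k_D),
\end{equation}
where $\tau_D=\kappa_{|D|}$ unless other tensors are specified. Let $\|\tau\|_*$ be the largest of the norms of $\tau$ over proper splits.

\begin{lemma}\label{network}
For any tensors $\tau_D$, the modulus of \eqref{value} is at most $\prod_\nu\|a^\nu\|_2\prod_D\|\tau_D\|_*$. Suppose also that each block meets exactly two rows, and that row $\nu$ shares blocks with two different rows. Then $\|a^\nu\|_2$ may be replaced by $\|a^\nu\|_*$.
\end{lemma}

\begin{proof}
List the rows in any order. Insert each block after the first row that it meets and before the next row. Every label now belongs to exactly two tensors in the list.

Multiply the tensors in this order, summing over each label as soon as it has appeared twice. At every stage the result is an $\ell^2$ vector in the labels that have appeared once. The next tensor acts on this vector as an operator, from the labels that it shares with earlier tensors to those that it shares with later ones, and as the identity in all other labels. So \eqref{value} is bounded by the product of these operator norms.

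For a block, the split is proper. For a row, the norm is at most the $\ell^2$ norm. For the last assertion, place row $\nu$ between the two rows in question; its split is then proper too.
\end{proof}

The proof allows rows with no labels, which are just scalar factors.

\begin{lemma}\label{negligible}
Attach a sequence of kernels to each row. The value of $\pi$ tends to zero in each of the following cases.
\begin{enumerate}
\item[(a)] The sequences are spread, and some block meets at least three rows.
\item[(b)] The sequences are diffuse, and some block has at least three labels.
\item[(c)] The sequences are regular, $\pi$ is connected, and $m\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b), let $D$ be the block in question. By Theorem \ref{cumulant} and Lemma \ref{network}, its tensor can be replaced by $\kappa^R_{|D|}$, with an error that is small uniformly in $n$ when $R$ is large. So fix $R$.

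(a) The tensor $\kappa^R_{|D|}$ is a finite sum of bounded tensors, each supported on a set of the form $\{(x+h_i)_{i\in D}:x\in\Z^d\}$. Take one of these and fix $x$. Let $a_n^{\nu,x}$ be the kernel obtained from $a^\nu_n$ by setting $k_i=x+h_i$ for its labels in $D$. Apply Lemma \ref{network} to the remaining blocks and sum over $x$. If $D$ meets rows $1,2,3$, the resulting bound is
\[
C\sum_x\|a_n^{1,x}\|_2\|a_n^{2,x}\|_2\|a_n^{3,x}\|_2\le C\|a_n^1\|_2\|a_n^2\|_2\sup_x\|a_n^{3,x}\|_2\to0 .
\]

(b) If (a) does not apply, then $D$ contains two labels $i,j$ from one row. The kernel of that row may be restricted to $\{|k_i-k_j|<R\}$, where its $\ell^2$ norm tends to zero. Apply Lemma \ref{network}.

(c) If (a) does not apply, the blocks are the edges of a connected multigraph on at least three rows. Some row has two different neighbors, and the second assertion of Lemma \ref{network} applies.
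\end{proof}

\subsection{Proof of the Central Limit Theorem}

For regular sequences, Lemmas \ref{diagram} and \ref{negligible}(c) show that every cumulant of $P_n(X)$ of order at least three tends to zero. The variances are bounded by Theorem \ref{moment}. Along any subsequence on which they converge, the moments of $P_n(X)$ converge to those of the corresponding normal law. This proves Theorem \ref{poly}(i).

\subsection{Reduction II: From Moments to Distributions}\label{reductionII}

Diagrams made of pairs have the same value for $X$ as for $G$, and all other diagrams vanish for $G$. By Lemma \ref{negligible}(b), any diffuse sequences $(b_n^1),\dots,(b_n^m)$ therefore satisfy
\begin{equation}\label{match}
E\prod_\nu W(b_n^\nu;X)-E\prod_\nu W(b_n^\nu;G)\to0 .
\end{equation}
This includes the assertion about variances. Lemmas \ref{diagram} and \ref{network}, applied to even moments, also give
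\begin{equation}\label{gaussp}
\|W(a;G)\|_p\le C_p\|a\|_2\qquad(p<\infty).
\end{equation}

It suffices to prove the remaining assertion along every free ultrafilter on the integers. Fix one. Until the end of this section all limits are taken along it, including those in the definitions of regular and diffuse. The results already proved remain valid, because countably many limits along an ultrafilter are ordinary limits along a common subsequence.

Let $\mathcal H_q$ be the space of diffuse sequences of degree $q$, with inner product $\lim_n\langle a_n,b_n\rangle$, modulo null sequences. It is a closed subspace of the ultrapower of $\ell^2((\Z^d)^q)$, and so a Hilbert space.

A \textbf{contraction} of two kernels $b,c$ is formed by matching some labels of $b$ with labels of $c$, multiplying $b\otimes c$ by $\kappa_2(k_i,k_j)$ for each matched pair, and summing over the matched labels. The empty matching gives $b\otimes c$. Since $\kappa_2$ is a bounded operator, each contraction has norm at most $C\|b\|_2\|c\|_2$. The Gaussian product formula \cite[Chapter 3]{J} states that $W(b;G)W(c;G)$ is the sum of $W(e;G)$ over all contractions $e$.

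\begin{claim}\label{contract}
A contraction of two diffuse sequences is diffuse, unless it has degree zero.
\end{claim}

\begin{proof}
A restriction which involves only labels of $b$, or only labels of $c$, can be made before contracting. For an unmatched label $i$ of $b$ and an unmatched label $j$ of $c$, the restriction to $\{k_i-k_j=h\}$ has squared norm at most
\[
C\sum_x\|b_n\one\{k_i=x+h\}\|_2^2\,\|c_n\one\{k_j=x\}\|_2^2 .
\]
This tends to zero because $(c_n)$ is spread.
\end{proof}

\begin{claim}\label{span}
The space $\mathcal H_q$ is the closed span of its regular elements and the products $b_n(k_A)c_n(k_B)$, where $A|B$ is a proper split and $(b_n)$, $(c_n)$ are diffuse.
\end{claim}

\begin{proof}
It suffices to show that an element $(a_n)$ orthogonal to all such products is regular. Given a proper split, choose a kernel $e_n$ of norm one such that $b_n:=\sum_{k_B}a_ne_n$ has norm $\|a_n\|_{A|B}$. Put $c_n:=\sum_{k_A}a_nb_n$. By the Cauchy--Schwarz inequality, $(b_n)$ and $(c_n)$ inherit diffuseness from $(a_n)$. Moreover
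\[
\langle a_n,b_n\otimes c_n\rangle=\|c_n\|_2^2\ge\langle c_n,e_n\rangle^2=\|a_n\|_{A|B}^4 .
\]
The left side tends to zero.
\end{proof}

Let $\mathcal P$ consist of the sequences $\Phi(W(b^1_n;G),\dots,W(b^l_n;G))$, where $\Phi$ is a fixed polynomial and each $(b_n^\nu)$ is both regular and diffuse. Let $\overline{\mathcal P}$ consist of the sequences of random variables which, for every $p<\infty$, can be approximated by elements of $\mathcal P$ in the seminorm $\lim_n\|\cdot\|_p$. By H\"older's inequality $\overline{\mathcal P}$ is an algebra. It contains every bounded sequence of constants.

\begin{claim}\label{approx}
If $(a_n)$ is diffuse, then $(W(a_n;G))\in\overline{\mathcal P}$.
\end{claim}

\begin{proof}
Use induction on the degree. Regular diffuse sequences give elements of $\mathcal P$, and in degree one every diffuse sequence is regular. By \eqref{gaussp} and Claim \ref{span}, only the case $a_n=b_n\otimes c_n$ remains. Here $W(a_n;G)$ equals $W(b_n;G)W(c_n;G)$ minus the terms coming from contractions of lower degree. Claim \ref{contract} and induction put all of these in $\overline{\mathcal P}$.
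\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{poly}(ii)]
Let $\epsilon>0$. By Claim \ref{approx} there are a polynomial $\Phi$ and regular diffuse sequences $(b_n^\nu)$ such that
\[
\lim_n\|P_n(G)-\Phi(\mathbf W_n(G))\|_2<\epsilon,\qquad\mathbf W_n(G):=\big(W(b_n^\nu;G)\big)_\nu .
\]
The square of this norm is a linear combination of joint moments. So by \eqref{match} the same inequality holds with $X$ in place of $G$.

By Lemma \ref{negligible}(c), the joint moments of $\mathbf W_n(X)$ converge to those of a Gaussian vector. By \eqref{match}, so do those of $\mathbf W_n(G)$. Both vectors therefore converge in distribution to that Gaussian vector, and their images under $\Phi$ have a common limit law. Thus
\[
\lim_n\big|Ee^{itP_n(X)}-Ee^{itP_n(G)}\big|\le2|t|\epsilon ,
\]
and $\epsilon$ was arbitrary.
\end{proof}

\section{The Connection to Periodograms}

Until \S\ref{examples}, $X$ satisfies the hypotheses of Theorem \ref{main}. The tensor $\kappa_4$ is viewed as an operator for the split $\{1,2\}|\{3,4\}$. The operator $\kappa_2$ is written $\Gamma$; it is a convolution with symbol $f$, so its norm is $\|f\|_\infty$. Kernels of degree two are identified with matrices. For a symmetric kernel $a$, Lemma \ref{diagram} gives
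\begin{equation}\label{variance}
\Var W(a;X)=2\tr\big((a\Gamma)^2\big)+\langle a,\kappa_4a\rangle .
\end{equation}

\subsection{The Operator $K$}

\begin{lemma}\label{K}
The operators $K^R(h,h'):=\sum_t\kappa_4^R(0,h,t,t+h')$ converge in norm to a compact self-adjoint operator $K$. If $K^{(H)}$ is the same operator for $X^H$, then $\|K-K^{(H)}\|\le C\delta_H$.

Moreover, let $a_n$ be kernels supported on $\BB\times\BB$, and let $c_n\in\ell^2(\Z^d)$, both bounded in $\ell^2$. Suppose that, for each fixed $h$ and all large $n$, one has $a_n(j,j+h)=V^{-1/2}c_n(h)$ whenever $j,j+h\in\BB$. Then
\[
\langle a_n,\kappa_4a_n\rangle-\langle c_n,Kc_n\rangle\to0 .
\]
\end{lemma}

\begin{proof}
Define isometries $J_n$ by $(J_nc)(j,j+h)=V^{-1/2}\one_\BB(j)c(h)$. The matrices $J_n^*\kappa_4^RJ_n$ are supported on $\{|h|,|h'|<R\}$, and by stationarity they converge to $K^R$. Hence $\|K^R-K^{R'}\|\le\|\kappa_4^R-\kappa_4^{R'}\|$. By Theorem \ref{cumulant}, the symmetric finite-rank operators $K^R$ form a Cauchy sequence. The same argument gives $\|K-K^{(H)}\|\le\|\kappa_4(X)-\kappa_4(X^H)\|$, and \eqref{trunc} applies.

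For the last assertion, $\kappa_4$ and $K$ may be replaced by $\kappa_4^R$ and $K^R$, with $R$ fixed. For large $n$,
\[
\langle a_n,\kappa_4^Ra_n\rangle=\sum_{h,t,h'}c_n(h)c_n(h')\,\kappa_4^R(0,h,t,t+h')\,\frac{\#\{j:\ j,\ j+h,\ j+t,\ j+t+h'\in\BB\}}{V}.
\]
The sum has a fixed finite number of terms, and each fraction tends to $1$.
\end{proof}

\subsection{Proof of the Main Result}

It suffices to consider an arbitrary sequence of weights $w=w_n$ with $\|w\|_2\le M$. One has $Z_n(w)=W(a;X)$, where
\[
a(j,k)=\frac1V\sum_{\lambda\in\Lambda_n}w(\lambda)\cos\big((j-k)\cdot\lambda\big),\qquad j,k\in\BB .
\]
This matrix is symmetric and circulant on $\BB$. It has eigenvalue $w(\lambda)/2$ on each of the vectors $(e^{\pm ij\cdot\lambda})_{j\in\BB}$, $\lambda\in\Lambda_n$, and eigenvalue $0$ at the other Fourier frequencies. Consequently $\|a\|_2^2=\|w\|_2^2/2$ and $a\one_\BB=0$. Each row and column has squared norm $\|a\|_2^2/V$. So the sequence of kernels is spread, and $\|\widetilde w\|_2\le\|a\|_2$.

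Let $\xi_\lambda$ be independent exponential variables of mean one, and put
\[
Y_n:=\sum_{\lambda\in\Lambda_n}w(\lambda)f(\lambda)(\xi_\lambda-1).
\]
The product in \eqref{main1} is $Ee^{iY_n}$. By \eqref{trunc} with $q=2$, truncating $X$ changes $f$ by $O(\delta_H)$ in the supremum norm. It therefore changes both $Z_n(w)$ and $Y_n$ by $O(\delta_H)$ in $L^2$. By Lemma \ref{K}, it changes $\langle\widetilde w,K\widetilde w\rangle$ by $O(\delta_H)$. So $X$ may be assumed bounded. The $m$th cumulant of $Z_n(w)$ is then a sum over connected diagrams with $m$ rows of two labels.

\medskip\noindent\textbf{Step 1: Diagrams made of pairs.}
For $m\ge2$ these contribute $2^{m-1}(m-1)!\tr((a\Gamma_n)^m)$, where $\Gamma_n$ is the restriction of $\Gamma$ to $\BB\times\BB$. Let $\Gamma_n^\circ$ be the circulant matrix whose eigenvalue at each Fourier frequency $\lambda$ is $f(\lambda)$. Both matrices are linear in $f$ and have operator norm at most $\|f\|_\infty$.

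If $f$ is a trigonometric polynomial, the two matrices differ in only $o(V)$ rows. Since the columns of $a$ have equal norms, $\|a(\Gamma_n-\Gamma_n^\circ)\|_2\to0$. Uniform approximation extends this to every continuous $f$. The trace of a product of two or more matrices is bounded by the product of their $\ell^2$ norms. Since $f$ is even, the contribution is therefore
\[
2^{m-1}(m-1)!\tr\big((a\Gamma_n^\circ)^m\big)+o(1)=(m-1)!\sum_{\lambda\in\Lambda_n}\big(w(\lambda)f(\lambda)\big)^m+o(1).
\]
The main term is the $m$th cumulant of $Y_n$. Together with \eqref{variance} and Lemma \ref{K}, the case $m=2$ proves \eqref{main2}.

\medskip\noindent\textbf{Step 2: The other diagrams, for $m\ge3$.}
By Lemma \ref{negligible}(a), it may be assumed that each block meets exactly two rows. A block of four labels would then disconnect the diagram. So some block has three labels, say both labels of row $1$ and one label of row $2$. As before, replace its tensor by $\kappa_3^R$ with $R$ fixed. Summing over the labels of this block replaces the two rows by a single row with one label, whose kernel is $ay$, where
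\[
y(l):=\one_\BB(l)\sum_{j,k}a(j,k)\,\kappa_3^R(j,k,l).
\]

The entries of $a$ are $O(V^{-1/2})$ and depend only on $j-k$. Thus $y=O(V^{-1/2})$ uniformly. By stationarity, $y$ is constant on $\BB$ outside a boundary layer of $o(V)$ sites. So $y$ is within $o(1)$ in $\ell^2$ of a multiple of $\one_\BB$. Since $a\one_\BB=0$, it follows that $\|ay\|_2\to0$. The remaining blocks form a diagram on the new rows, and by Lemma \ref{network} its value tends to zero.

\medskip\noindent\textbf{Step 3: Conclusion.}
Every subsequence has a further subsequence along which $\langle\widetilde w,K\widetilde w\rangle\to\beta$ and, for each $m\ge2$, the $m$th cumulant of $Y_n$ converges to some $\gamma_m$. By Steps 1 and 2, the cumulants of $Z_n(w)$ converge to $\gamma_2+\beta,\gamma_3,\gamma_4,\dots$. Since $|\gamma_m|\le(m-1)!\,C^m$, both limiting moment sequences determine their laws. Hence $Y_n\Rightarrow Y$ and $Z_n(w)\Rightarrow Z$ for some $Y$ and $Z$.

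Add an independent $N(0,|\beta|)$ variable to whichever of $Y,Z$ has the smaller variance. All the cumulants then agree, and so do the laws. Therefore $Ee^{iZ}=e^{-\beta/2}Ee^{iY}$, which proves \eqref{main1}. \qed

\subsection{Spectral Estimates}\label{estimates}

\begin{corollary}
Assume the hypotheses of Theorem \ref{main}, and let $\sup_n\|w_n\|_2<\infty$. If $\max|w_n|\to0$, then $Z_n(w_n)\approx N(0,\Var Z_n(w_n))$. If $\sum|w_n|=o(\sqrt V)$, then the terms involving $K$ may be omitted from \eqref{main1} and \eqref{main2}.
\end{corollary}

\begin{proof}
In the first case the product in \eqref{main1} is $\exp(-\frac12\sum w_n^2f^2+o(1))$, and the same argument applies to $tw_n$. In the second case $\widetilde w_n\to0$ weakly, and $K$ is compact.
\end{proof}

The second condition holds whenever $w_n$ is supported on $o(V)$ frequencies.

For an even $c\in\ell^2(\Z^d)$, write $\widehat c(\lambda)=\sum_hc(h)e^{ih\cdot\lambda}$ and
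\[
Q_n(c):=\sqrt V\int\widehat c\,(I_n-EI_n)\,d\ma,\qquad
\sigma^2(c):=2\int\widehat c^{\,2}f^2\,d\ma+\langle c,Kc\rangle .
\]
Then $Q_n(c)=W(a;X)$, where $a(j,k)=V^{-1/2}c(j-k)$ on $\BB\times\BB$. Note that $\|a\|_2\le\|c\|_2$.

\begin{lemma}\label{toeplitz}
Let $c_n$ be even, bounded in $\ell^2$, and supported on $\{h:|h_u|\le b_u\text{ for all }u\}$, where $b_u/v_u\to0$ for each $u$. Then $Q_n(c_n)\approx N(0,\sigma^2(c_n))$.
\end{lemma}

\begin{proof}
The operator norm of $a$ is at most $V^{-1/2}\|c_n\|_1$, which tends to zero by the Cauchy--Schwarz inequality. So the kernels are regular, and Theorem \ref{poly}(i) applies. By \eqref{variance} and Lemma \ref{K}, it remains to show that $\tr((a\Gamma)^2)=\int\widehat c_n^{\,2}f^2\,d\ma+o(1)$.

By uniform approximation, $f$ may be taken to be an even trigonometric polynomial. With $e_j$ the unit vectors, the trace equals $\sum_{j\in\BB}\langle\Gamma ae_j,a\Gamma e_j\rangle$. Each term is $O(1/V)$. For all but $o(V)$ sites $j$, both vectors are the translate by $j$ of $V^{-1/2}\Gamma c_n$. Parseval's identity finishes the proof.
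\end{proof}

The next result is Rosenblatt's conclusion, with no assumption on cumulants.

\begin{corollary}
Assume the hypotheses of Theorem \ref{main}. Let $g$ be an even, bounded, Riemann integrable function on $\R^d$ with compact support. Suppose that $b_u\to\infty$ and $b_u/v_u\to0$ for each $u$. Write $h/b=(h_u/b_u)_u$ and
\[
\widehat f_n(\lambda):=\frac1V\sum_{j,k\in\BB}g\Big(\frac{j-k}{b}\Big)\cos\big((j-k)\cdot\lambda\big)X_jX_k .
\]
Then, for every $\lambda\in\T^d$,
\[
\sqrt{\frac{V}{b_1\cdots b_d}}\,\big(\widehat f_n(\lambda)-E\widehat f_n(\lambda)\big)\ \Rightarrow\ N\Big(0,\ \big(1+\one\{\lambda=-\lambda\}\big)f(\lambda)^2\int_{\R^d}g^2\Big).
\]
\end{corollary}

\begin{proof}
Put $g_n(h)=(b_1\cdots b_d)^{-1/2}g(h/b)$, and apply Lemma \ref{toeplitz} to $c_n(h)=g_n(h)\cos(h\cdot\lambda)$. Since $c_n\to0$ weakly, $\langle c_n,Kc_n\rangle\to0$. Riemann integrability gives $\|g_n\|_2^2\to\int g^2$, and $\|g_n(\cdot+h)-g_n\|_2\to0$ for each fixed $h$. Hence the measures $\widehat g_n^{\,2}\,d\ma$ converge weakly to a mass $\int g^2$ at the origin. The variance now follows from $\widehat c_n=\frac12\big(\widehat g_n(\cdot-\lambda)+\widehat g_n(\cdot+\lambda)\big)$.
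\end{proof}

\begin{corollary}
Assume the hypotheses of Theorem \ref{main}. Then $Q_n(c)\Rightarrow N(0,\sigma^2(c))$ for every even $c\in\ell^2(\Z^d)$. If also $d=1$ and $E|X_0|^{4+\delta}<\infty$ for some $\delta>0$, then the processes
\[
F_n(t):=\sqrt V\int_{-t}^{t}(I_n-EI_n)\,d\ma
\]
converge in distribution in $C[0,\pi]$ to a centered Gaussian process.
\end{corollary}

\begin{proof}
Lemma \ref{toeplitz} covers finitely supported $c$. The general case follows because $\|Q_n(c)\|_2\le C\|c\|_2$ by Theorem \ref{moment}, and $\sigma^2$ is continuous on $\ell^2$. By linearity, the finite-dimensional distributions of $F_n$ have Gaussian limits. Theorem \ref{moment} with $p=2+\delta/2$ gives $E|F_n(t)-F_n(s)|^p\le C|t-s|^{p/2}$. Tightness follows from Kolmogorov's criterion.
\end{proof}

\subsection{Three Examples}\label{examples}

Two of the examples use the Cs\'aki--Fischer theorem (see \cite{Br07}): if the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$ are independent, then $\rho(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)=\sup_j\rho(\mathcal A_j,\mathcal B_j)$.

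\medskip\noindent\textbf{The cumulants need not be summable.}
Take a centered stationary Gaussian sequence $G$ with a continuous positive spectral density and with correlations $r(h)$ that are not absolutely summable. Such a sequence is $\rho^*$-mixing \cite{R85,Br07}. With independent signs $\varepsilon_k$, independent of $G$, put $X_k=\varepsilon_k(2+\operatorname{sign}G_k)^{1/2}$. This sequence is bounded, strictly stationary and $\rho^*$-mixing. For $h\neq0$ it has $\kappa_4(0,0,h,h)=\frac2\pi\arcsin r(h)$, which is not absolutely summable.

\medskip\noindent\textbf{The fourth moment is needed.}
Let the $X_k$ be independent and identically distributed, with mean zero, finite variance and $EX_0^4=\infty$. For $w\equiv V^{-1/2}$, Parseval's identity gives
\[
Z_n(w)=\frac1{2\sqrt V}\sum_{k\in\BB}(X_k^2-EX_0^2)+o_P(1).
\]
Since $X_0^2$ has infinite variance, this sequence is not tight.

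\medskip\noindent\textbf{Theorems \ref{moment}--\ref{poly} fail under $\rho'$-mixing.}
Let $d=2$. For each $n$, form a corner with two arms, consisting of the sites $x_{n,j}=(n^2,n^2+j)$ and $y_{n,j}=(n^2+j,n^2)$, $1\le j\le n$. Let $\eta_n$ be a symmetric sign. Given $\eta_n$, let the pairs $(X_{x_{n,j}},X_{y_{n,j}})$ be independent pairs of symmetric signs with correlation $\eta_nn^{-1/4}$. Make different corners independent, and put independent symmetric signs at all other sites. The resulting field is bounded and uncorrelated.

Suppose that $S$ and $T$ are $L$ apart in the first coordinate; the other case is symmetric. A corner with $n<L$ cannot meet both sets. In any corner, the arm $\{x_{n,j}\}$ misses one of the two sets, say $T$. The variables of this corner which lie in $T$ are then independent of $\eta_n$. So the covariance of a function of these variables with a function of the corner's variables in $S$ equals the mean of the conditional covariance given $\eta_n$. Conditionally, the maximal correlation is at most $n^{-1/4}$. It follows that $\rho'(L)\le L^{-1/4}$.

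Now let $a_n$ equal $n^{-1/2}$ on the pairs $(x_{n,j},y_{n,j})$ and zero elsewhere. This sequence has norm one, and it is both regular and diffuse. Given $\eta_n$, the variable $W(a_n;X)-\eta_nn^{1/4}$ is asymptotically standard normal. Hence
\[
\Var W(a_n;X)=1+\langle a_n,\kappa_4a_n\rangle\to\infty,\qquad
Ee^{iW(a_n;X)}=e^{-1/2}\cos(n^{1/4})+o(1),
\]
whereas $W(a_n;G)\Rightarrow N(0,1)$. The conclusions of all three theorems fail.

\begin{thebibliography}{99}
\bibitem{ALS} F. Avram, N. Leonenko and L. Sakhno, On a Szeg\H{o} type limit theorem, the H\"older--Young--Brascamp--Lieb inequality, and the asymptotic theory of integrals and quadratic forms of stationary fields, arXiv:0803.2441.
\bibitem{Bo} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970), 335--402.
\bibitem{Br92} R. C. Bradley, On the spectral density and asymptotic normality of weakly dependent random fields, \emph{J. Theoret. Probab.} 5 (1992), 355--373.
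\bibitem{Br07} R. C. Bradley, \emph{Introduction to Strong Mixing Conditions}, Vols.\ 1--3, Kendrick Press, 2007.
\bibitem{Bri} D. R. Brillinger, \emph{Time Series: Data Analysis and Theory}, Holt, Rinehart and Winston, 1975.
\bibitem{BS} W. Bryc and W. Smole\'nski, Moment conditions for almost sure convergence of weakly correlated random variables, \emph{Proc. Amer. Math. Soc.} 119 (1993), 629--635.
\bibitem{DS} A. De and R. A. Servedio, Efficient deterministic approximate counting for low-degree polynomial threshold functions, \emph{Proc. 46th ACM Symposium on Theory of Computing}, 2014.
\bibitem{DPW} S. Deb, M. Pourahmadi and W. B. Wu, An asymptotic theory for spectral analysis of random fields, \emph{Electron. J. Statist.} 11 (2017), 4297--4322.
\bibitem{dJ} P. de Jong, A central limit theorem for generalized multilinear forms, \emph{J. Multivariate Anal.} 34 (1990), 275--289.
\bibitem{GK} L. Giraitis and H. L. Koul, On asymptotic distributions of weighted sums of periodograms, \emph{Bernoulli} 19 (2013), 2389--2413.
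\bibitem{GS} L. Giraitis and D. Surgailis, Multivariate Appell polynomials and the central limit theorem, in \emph{Dependence in Probability and Statistics}, Birkh\"auser, 1986, 21--71.
\bibitem{HMP} R. Herry, D. Malicet and G. Poly, Limit distributions for polynomials with independent and identically distributed entries, arXiv:2412.06749.
\bibitem{J} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{LW} W. Liu and W. B. Wu, Asymptotics of spectral density estimates, \emph{Econometric Theory} 26 (2010), 1218--1245.
\bibitem{Mi} C. Miller, A CLT for the periodograms of a $\rho^*$-mixing random field, \emph{Stochastic Process. Appl.} 60 (1995), 313--330.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.} 171 (2010), 295--341.
\bibitem{Ni} R. J. Niichel, A central limit theorem for periodograms under rho-prime mixing, arXiv:1307.7112.
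\bibitem{NP} D. Nualart and G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, \emph{Ann. Probab.} 33 (2005), 177--193.
\bibitem{PZ} M. Peligrad and N. Zhang, Central limit theorem for Fourier transform and periodogram of random fields, \emph{Bernoulli} 25 (2019), 499--520.
\bibitem{R84} M. Rosenblatt, Asymptotic normality, strong mixing and spectral density estimates, \emph{Ann. Probab.} 12 (1984), 1167--1180.
\bibitem{R85} M. Rosenblatt, \emph{Stationary Sequences and Random Fields}, Birkh\"auser, 1985.
\bibitem{Ro} V. I. Rotar', Limit theorems for polylinear forms, \emph{J. Multivariate Anal.} 9 (1979), 511--530.
\bibitem{ST} J. \v{S}pakula and A. Tikuisis, Relative commutant pictures of Roe algebras, \emph{Comm. Math. Phys.} 365 (2019), 1019--1048.
\bibitem{Y} P. Yaskov, Variance inequalities for quadratic forms with applications, arXiv:1511.02723.
\end{thebibliography}

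\end{document}
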